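\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\eCE}{\epsilon\text{-}\mathrm{CE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The exact power of two choices in online calibration:\\ optimal interval forecasts for two or more outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online calibration when the forecaster announces an interval of width $1/m$ and is judged by the endpoint nearer to the outcome. Gupta and Ramdas (2022) gave a deterministic forecaster whose $\epsilon$-calibration error, with $\epsilon=1/(2m)$, is at most $m/T$ at every time $T$. Later work removed the slack $\epsilon$ and implies that the bound has the right order. We improve their bound to $(m-2)/(2T)$ and prove that the constant $1/2$ is optimal. Without the slack, and with forecasts on the grid $\{0,1/m,\ldots,1\}$, we solve the game: for odd $m$ and all large $T$, the minimax calibration error is exactly $\frac{1}{2T}\sum_{i=1}^{m-1}(1-\gcd(i,m)/m)$. Arbitrary real forecasts can save only $O(\sqrt m/T)$. We also settle the multidimensional problem posed by Gupta and Ramdas. For any fixed number $K\ge3$ of outcomes, the minimax error is $\Theta(\min\{1,m^{K-1}/T\})$, uniformly in the width and the horizon.
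\end{abstract}

\section{Introduction}

A reported probability is useful to a decision maker only if it agrees with observed frequencies: it should rain on about three in ten of the days that were given a $30\%$ chance. This property is called calibration. A randomized forecaster can achieve it on every binary sequence \citep{FV98}, while a deterministic one cannot \citep{Oakes85}.

\citet{GR22} discovered that a little imprecision can replace randomization. A forecaster who reports a short interval can be calibrated deterministically, at rate $1/T$. We ask exactly how much accuracy an interval of a given width can buy.

\subsection{The interval game and its value}

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{center}\textbf{Interval-Game}\end{center}
Fix an integer $m\ge2$ and a set $\X\subseteq[0,1]$ of permitted forecasts. In round $t=1,2,\ldots$:
\begin{itemize}
\item The forecaster announces a nonempty set $J_t\subseteq\X$ of diameter at most $1/m$.
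\item Nature sees $J_t$ and chooses $y_t\in\{0,1\}$.
\item The forecaster sees $y_t$ and selects $p_t\in J_t$.
\end{itemize}}}

\medskip
In the power-of-two-choices (POTC) game of \citet{GR22}, $J_t$ has at most two points and $p_t$ is the one nearer to $y_t$. Our algorithm obeys these stricter rules. Our lower bounds do not need them.

Define the \emph{bias} of a forecast value $p$ and the cumulative error by
\[
b_T(p):=\sum_{t=1}^T\ind{p_t=p}(y_t-p),\qquad E_T:=\sum_p|b_T(p)|.
\]
With $\epsilon:=1/(2m)$, the calibration error and the $\epsilon$-calibration error are
\[
\CE_T:=E_T/T,\qquad \eCE_T:=\max(\CE_T-\epsilon,0).
\]
The \emph{value} $V_T(\X)$ is the infimum, over deterministic forecasters, of the largest $E_T$ over all outcome sequences. Besides $\X=[0,1]$, we consider the midpoint grid used by Gupta and Ramdas and the endpoint grid:
\[
\M:=\{\epsilon,3\epsilon,\ldots,1-\epsilon\},\qquad \G:=\{0,1/m,\ldots,1\}.
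\]
We write $[m]=\{1,\ldots,m\}$ and $x^\pm=\max(\pm x,0)$. Logarithms are to base $2$.

\subsection{Related work and our contributions}

The main theorem of \citet{GR22} gives $\eCE_T\le m/T$ on $\M$, using a variant of the forecaster of \citet{Foster99}. They asked for lower bounds, whether more choices would help, and for a multidimensional analog.

The best later bounds that we know come from the study of distance to calibration \citep{QZ24}. The One-Step-Ahead procedure of \citet{ACRS25} is a legal POTC strategy on $\G$ with $E_T\le m+1$, so the slack is unnecessary. In the other direction, the smooth calibration lower bound of \citet{JG26} implies an error of roughly $m/1200$ at a horizon of order $m^2$ (see Section~\ref{sec:previous}). The classical game with randomized point forecasts behaves differently: its cumulative error grows as a power of $T$ \citep{QV21,Dagan25,Chen26,Noarov26}.

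We close the gap between these bounds and then go beyond binary outcomes.

\emph{The sharp constant.} We give a POTC forecaster on $\M$ with
\[
\eCE_T\le\frac{m-2}{2T}\qquad\text{for all }T\ge1.
\]
For $c<1/2$ and large $m$, no forecaster guarantees $\eCE_T\le cm/T$ for all $T$, even with arbitrary real forecasts and any number of nearby choices (Corollary~\ref{cor:sharp}).

\emph{The exact value.} Let
\[
\Gamma_m:=\frac12\sum_{i=1}^{m-1}\Big(1-\frac{\gcd(i,m)}{m}\Big).
\]
Once $T$ exceeds a fixed polynomial in $m$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
V_T(\G)=\Gamma_m\ \text{ for odd }m,\qquad\quad \frac m2-3\sqrt m\le V_T([0,1])\le\frac{m-1}{2}\ \text{ for all }m.
\]
For even $m$, they determine $V_T(\G)$ to within $1/4$.

\emph{Three or more outcomes.} Suppose each of $K\ge3$ class probabilities is reported to within an interval of width $1/m$. For fixed $K$, the value is then $\Theta(\min\{T,m^{K-1}\})$ for all $m$ and $T$ (Theorem~\ref{thm:multi}).

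\begin{remark}[Visible randomization]
For a fixed horizon, the game has perfect information and finite length. By backward induction, if no deterministic forecaster can guarantee $E_T<v$, then nature can force $E_T\ge v$ against every play. Our lower bounds therefore also cover randomized forecasters, provided that nature sees $J_t$.
\end{remark}

\textbf{Organization.} Section~\ref{sec:motivation} explains informally where the constant $1/2$ comes from. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} the matching lower bounds. Section~\ref{sec:multi} treats $K\ge3$ outcomes. Section~\ref{sec:summary} lists open questions. One arithmetic lemma is proved in the appendix.

\section{Motivation for the constant $1/2$}\label{sec:motivation}

\subsection{The forecaster's perspective: rounding}

If $p$ has been used $N$ times, its bias is an integer minus $Np$. Even a forecaster who could dictate the outcomes would therefore see this bias move through a range of length nearly $1$, unless $p$ has a small denominator. The best she can do is to center that range at zero, as one does when constructing low-discrepancy sequences \citep{Tijdeman80,HP10}. About $m$ forecast values are needed to span $[0,1]$, which suggests a total error of $m/2$.

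\subsection{Nature's perspective: hiding the direction of travel}

Nature can confine the forecaster's useful moves to one bin, and can leave that bin when its bias is unusually high or unusually low. A high bias survives if nature stays to the right of the bin afterwards, and a low bias survives if it stays to the left. The forecaster could exploit this by shifting the range of the bias. So nature must hide, at its last visit to each bin, the side on which it will finish.

A time-reversed simple random walk hides this information, but it takes order $m^2$ steps. By then the slack $\epsilon T$ is comparable to the whole error. To obtain the sharp constant for $\eCE_T$, we construct a walk that hides its direction almost as well in $o(m^2)$ steps.

\section{Main results: algorithm and analysis}\label{sec:upper}

\subsection{Forecasting algorithm}

As in \citet{Foster99}, \citet{GR22} and \citet{ACRS25}, the forecaster looks for two neighboring grid points that would benefit from opposite outcomes. The difference is that we compare the bias at $x$ with the threshold $x-1/2$.

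\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{center}\textbf{Centered-Cal} (on the grid $\M$ or $\G$)\end{center}
In round $t+1$, where $t\ge0$:
\begin{itemize}
\item Call the smallest grid point \emph{high} and the largest \emph{low}. Call an interior point $x$ high if $b_t(x)>x-1/2$, or if $b_t(x)=x-1/2$ and $x<1/2$. Otherwise call it low.
\item Announce neighbors $x<x'$ with $x$ high and $x'$ low.
\item Select $p_{t+1}=x$ if $y_{t+1}=0$, and $p_{t+1}=x'$ if $y_{t+1}=1$.
\end{itemize}}}

\medskip
Such neighbors exist because the first point is high and the last is low. By Lemma~\ref{lem:invariant} below, the pair is unique. It moves by at most one grid step per round, so each round takes a constant number of arithmetic operations.

\subsection{Analysis of Centered-Cal}

\begin{theorem}\label{thm:upper}
For every outcome sequence and every $T\ge1$, Centered-Cal satisfies:
\begin{enumerate}
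\item[(a)] on $\M$, $\ \eCE_T\le (m-2)/(2T)$;
\item[(b)] on $\G$, $\ E_T\le\Gamma_m+\frac14\ind{m\text{ is even}}\le(m-1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The point $\epsilon$ receives only zeros and the point $1-\epsilon$ only ones, so together they contribute at most $\epsilon T$ to $E_T$. By Lemma~\ref{lem:invariant}, each of the other $m-2$ points contributes at most $1/2$.

(b) The points $0$ and $1$ have zero bias. For $0<i<m$, let $q_i=m/\gcd(i,m)$, so that $\Gamma_m=\sum_i(1-1/q_i)/2$. The bias at $i/m$ is a multiple of $1/q_i$ of absolute value at most $1/2$.

For $i<m/2$, pair $i/m$ with $1-i/m$; the two have the same denominator $q_i$. If $q_i$ is odd, each contributes at most $(1-1/q_i)/2$. If $q_i$ is even, they cannot both contribute $1/2$. Indeed, by Lemma~\ref{lem:invariant} the left point would then have bias $-1/2$ and be low, and the right point would have bias $1/2$ and be high, contradicting the ordering in that lemma. In both cases the pair contributes at most $1-1/q_i$.

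For even $m$, the unpaired point $1/2$ contributes at most $1/2$, which is $1/4$ more than its term in $\Gamma_m$. Summing gives both inequalities.
\end{proof}

\begin{lemma}\label{lem:invariant}
At all times, an interior point $x$ has bias in $[-1/2,1/2)$ if $x<1/2$, and in $(-1/2,1/2]$ if $x\ge1/2$. Moreover, all high points lie to the left of all low points.
\end{lemma}

\begin{proof}
Initially all biases vanish and the high points are those below $1/2$. When a high interior point $x$ is selected, its bias falls by $x$. The result is at least $-1/2$, with strict inequality if $x\ge1/2$. When a low interior point $x$ is selected, its bias rises by $1-x$. The result is at most $1/2$, with strict inequality if $x<1/2$. In any round, only the last high point or the first low point can change type, and only one of them does. This preserves the ordering.
\end{proof}

\section{Matching lower bounds for the binary game}\label{sec:lower}

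\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(a)] $V_T(\G)\ge\Gamma_m$ for all $T\ge Cm^{10}$;
\item[(b)] $V_T([0,1])\ge m/2-3\sqrt m$ for all $T\ge Cm^{10}$;
\item[(c)] $V_T([0,1])\ge\big(1/2-C(\log m)^{-1/4}\big)m$ for all $m\ge C$ and $T\ge m^2/\log m$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $\X$ be $\M$ or $[0,1]$. Let $C_m^\star$ be the infimum of the numbers $v$ for which some forecaster guarantees $\eCE_T\le v/T$ for all $T$. Then
\[
(1/2-o(1))\,m\le C_m^\star\le(m-2)/2.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound, apply Theorem~\ref{thm:lower}(c) at $T=\lceil m^2/\log m\rceil$, where $\epsilon T=o(m)$.
\end{proof}

We first deduce Theorem~\ref{thm:lower} from a general principle, Proposition~\ref{prop:half}. The two subsections after that prove the principle.

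\subsection{Reducing the lower bound to single bins}

For $i\in[m]$, let $I_i=[(i-1)/m,i/m)$.

\begin{definition}
The bin $I_i$ has \emph{swing $c$ within $\tau$ steps} if, for all $p_1,\ldots,p_\tau\in I_i\cap\X$ and $y_1,\ldots,y_\tau\in\{0,1\}$, the largest and smallest of the sums $\sum_{s\le t}(y_s-p_s)$, $0\le t\le\tau$, differ by at least $c$.
\end{definition}

\begin{lemma}\label{lem:swing}
(a) If $I_i\cap\X$ is a single fraction with reduced denominator $q$, then $I_i$ has swing $1-1/q$ within $q$ steps.

(b) Let $Q\ge1$ be an integer. Suppose $I_i$ is at distance at least $\kappa>0$ from every fraction in $[0,1]$ with denominator at most $Q$. Then $I_i$ has swing $1-2/(Q+1)$ within $\lceil1/\kappa\rceil+Q$ steps.
\end{lemma}

The proof is in Appendix~\ref{app:swing}. The next result says that nature can collect almost half of the total swing.

\begin{proposition}\label{prop:half}
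Let $S\subseteq[m]$, $\rho\in(0,1]$, $\delta\in(0,1/4]$, and let $\tau\ge1$ be an integer. Suppose that for each $i\in S$, the bin $I_i$ has swing $c_i\in[0,1]$ within $\tau$ steps, $i/m\ge\rho$, and $(i-1)/m\le1-\rho$. Then
\[
V_T(\X)\ge\Big(\frac12-2\delta\Big)\sum_{i\in S}c_i
\qquad\text{for all}\quad
T\ge T_0:=\frac{168\,\tau m^2}{\rho\,\delta^3}\exp\Big(-\frac{\delta\sqrt{\log m}}{4}\Big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We have $I_i\cap\G=\{(i-1)/m\}$. Take $S=\{2,\ldots,m\}$, $\tau=m$, $\rho=1/m$ and $\delta=1/(4m^2)$, so that $T_0=O(m^{10})$. The swings from Lemma~\ref{lem:swing}(a) sum to $2\Gamma_m<m$. Hence $V_T(\G)>\Gamma_m-1/(2m)$. Both $V_T(\G)$ and $\Gamma_m$ are multiples of $1/(2m)$, so $V_T(\G)\ge\Gamma_m$.

(b) Let $r_i\le m$ be the least denominator of a fraction in the closure of $I_i$, and let $S=\{i:r_i\ge2\}$. A fraction with denominator below $r_i$ is at distance at least $1/m^2$ from $I_i$. By Lemma~\ref{lem:swing}(b), we may take $c_i=1-2/r_i$ and $\tau=2m^2$.

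At most $2r$ bins have $r_i=r$. With $Q=\lfloor\sqrt{m/2}\rfloor$, this gives
\[
\sum_{i=1}^m\frac1{r_i}\le2Q+\frac{m}{Q+1}\le2\sqrt{2m}.
\]
Take $\rho=1/m$ and $\delta=1/(12\sqrt m)$. Then $T_0=O(m^7)$, and the lower bound is at least $m/2-2\sqrt{2m}-\sqrt m/6\ge m/2-3\sqrt m$.

(c) Take $\delta=(\log m)^{-1/4}$, $Q=\lceil1/\delta\rceil$, $\kappa=\rho=Q^{-3}$ and $\tau=2Q^3$. Let $S$ index the bins at distance at least $\kappa$ from all fractions in $[0,1]$ with denominator at most $Q$. There are at most $Q^2$ such fractions, and each rules out at most $2\kappa m+2$ bins. Thus $|S|\ge(1-2\delta)m-2Q^2$, and each of these bins has swing $1-2\delta$ within $\tau$ steps. The resulting lower bound is $(1/2-O(\delta))m$. Finally, for large $m$,
\[
T_0\le336\,Q^9e^{-1/(4\delta)}m^2\le\delta^4m^2=m^2/\log m.\qedhere
\]
\end{proof}

\subsection{A fast walk that forgets where it started}

A \emph{path} is a finite sequence of integers in which consecutive terms differ by $1$. We write $\TV$ for total variation distance.

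\begin{lemma}\label{lem:walk}
Let $L\ge0$ and $H\ge1$ be integers, $n=2^L$, and $\eta\in[0,1)$. There is a random path $Z$ in $\{0,\ldots,n\}$, which starts at $0$ and visits $n$, with the following properties.
\begin{enumerate}
\item[(i)] Its expected number of steps is at most $Hn^2e^{-\eta L/4}$.
\item[(ii)] Let $\mu_x$ be the law of the part of $Z$ from its first visit to $x$ onward. Define $\nu_x$ in the same way for the mirror image $n-Z$. Then $\TV(\mu_x,\nu_x)\le\sqrt{2/H+\eta^2L}$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $L=0$, let $Z$ alternate $0,1,0,\ldots$ for a number of steps that is uniform on $[H]$. To pass from $L$ to $L+1$, apply the following random refinement $R$, with $r=1/(2+\eta)$. Each step $a\to a'$ is replaced independently, starting from the site $2a$:
\begin{itemize}
\item With probability $r$, make a \emph{detour} to a uniformly chosen neighbor of $2a$ in $\{0,\ldots,2n\}$, return to $2a$, and repeat this random choice.
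\item With probability $1-r$, move $2a\to a+a'\to2a'$. This ends the replacement.
\end{itemize}
Nothing is added after the last step. A replacement has expected length
\[
\frac{2}{1-r}=4\Big(1-\frac{\eta}{2(1+\eta)}\Big)\le4e^{-\eta/4},
\]
which proves (i).

For (ii), we use the affinity $B(\mu,\nu)=\sum_\omega\sqrt{\mu(\omega)\nu(\omega)}$. It does not decrease when the same Markov kernel is applied to both laws, and $\TV\le\sqrt{1-B^2}$. We prove three claims by induction on $L$.
\begin{enumerate}
\item[(W1)] Let $x<n$. Given any initial segment of $Z$ that ends at $x$ and never exceeds $x$, the remaining path has law $\mu_x$.
\item[(W2)] For $0<x<n$, the probability $\beta_x$ under $\mu_x$ that the first step is to the right lies in $[1/2,(1+\eta)/2]$.
\item[(W3)] $B(\mu_x,\nu_x)\ge(1-1/H)(1-\eta^2)^{L/2}$ for all $x$.
\end{enumerate}
Claim (W3) implies (ii). For $L=0$, (W1) is trivial and (W2) is vacuous. The two laws in (W3) are then those of alternating paths whose lengths are uniform on $\{1,\ldots,H\}$ and on $\{0,\ldots,H-1\}$. Their affinity is $1-1/H$.

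Assume the claims at level $L$, and use primes for level $L+1$. By (W1), for $a<n$, conditioning $\mu_a$ on a first step to the right and deleting that step gives $\mu_{a+1}$.

\emph{Even sites.} First visits to $2a$ correspond to first visits to $a$, and $R$ commutes with reflection. So $\mu'_{2a}=R\mu_a$ and $\nu'_{2a}=R\nu_a$, which gives (W3).

Now let $a<n$, and condition on a refined initial segment that ends at $2a$ and never exceeds $2a+1$. It reveals a coarse initial segment that ends at $a$ and never exceeds $a$, together with some detours. The coarse path is certain to continue, since it has not reached $n$. The detours therefore carry no information about its continuation. The number of detours is memoryless, so the remaining refined path has law $R\mu_a$. This gives (W1). For $0<a<n$ we get $\beta'_{2a}=r/2+(1-r)\beta_a$, which gives (W2).

\emph{Odd sites.} An initial segment that ends at $2a+1$ and never exceeds it is a segment of the kind just considered, followed by a right step. This step arises in one of two ways.
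\begin{itemize}
\item It starts the final move to $2a+2$. This has probability $(1-r)\beta_a$, where $\beta_0=1$. The path from $2a+2$ then has law $R\mu_{a+1}$.
\item It starts a detour. This has probability $r/2$, or $r$ if $a=0$. After the return to $2a$, the path has law $R\mu_a$.
\end{itemize}
Neither description depends on the segment, which gives (W1). Writing $(\to,\mu)$ for a right step followed by a path with law $\mu$, and $(\leftarrow,\mu)$ similarly, we have
\[
\mu'_{2a+1}=\alpha\,(\to,R\mu_{a+1})+(1-\alpha)\,(\leftarrow,R\mu_a).
\]
The odds $\alpha/(1-\alpha)$ equal $2\beta_a(1+\eta)$ if $a>0$, and $1+\eta$ if $a=0$. They lie between $1$ and $(1+\eta)^2\le(1+\eta)/(1-\eta)$. Hence $\alpha\in[1/2,(1+\eta)/2]$, which is (W2).

By reflection, for some $\tilde\alpha$ in the same interval,
\[
\nu'_{2a+1}=(1-\tilde\alpha)\,(\to,R\nu_{a+1})+\tilde\alpha\,(\leftarrow,R\nu_a).
\]
So $B(\mu'_{2a+1},\nu'_{2a+1})$ is at least $\min_xB(\mu_x,\nu_x)$ times
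\[
\sqrt{\alpha(1-\tilde\alpha)}+\sqrt{(1-\alpha)\tilde\alpha}
\ \ge\ 2\big(\alpha(1-\alpha)\,\tilde\alpha(1-\tilde\alpha)\big)^{1/4}
\ \ge\ \sqrt{1-\eta^2}.
\]
This gives (W3) and completes the induction.
\end{proof}

Each refinement saves a fraction of order $\eta$ of the time, but loses only a fraction of order $\eta^2$ of the affinity. This is what permits a horizon of $o(m^2)$.

\subsection{Nature's strategy: proof of Proposition~\ref{prop:half}}

Fix a deterministic forecaster, extended arbitrarily beyond round $T$. For an integer $u$, let
\[
P_t(u):=\sum_{p<u/m}b_t(p)^+,\qquad N_t(u):=\sum_{p\ge u/m}b_t(p)^-.
\]
Both are at most $E_t$. Call the total increase of the quantities $b(p)^+$ and $b(p)^-$ in a round, ignoring decreases, the \emph{growth} of that round. These quantities start at zero and stay nonnegative, so their total decrease never exceeds their total increase. Hence
\begin{equation}\label{eq:growth}
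\sum_{s\le t}|y_s-p_s|\le2\cdot(\text{total growth up to round }t).
\end{equation}

\paragraph{Aiming at a bin.} For $i\in S$, nature \emph{aims at} $I_i$ by playing $1$ if $J_t$ contains a point below $(i-1)/m$, and $0$ otherwise. The set $J_t$ cannot contain points on both sides of the half-open bin $I_i$. Thus forecasts to the left of $I_i$ receive only ones, and forecasts to the right receive only zeros. In such \emph{outside} rounds, $|y_t-p_t|\ge\rho$. Also, while nature aims at $I_i$,
\begin{equation}\label{eq:monotone}
P_t(u)\text{ is nondecreasing for }u\le i-1,\qquad N_t(u)\text{ is nondecreasing for }u\ge i.
\end{equation}

\paragraph{One visit.} Suppose a visit to $i\in S$ begins after round $t_0$. Consider the hypothetical play in which nature aims at $I_i$ forever. It is determined by the history up to $t_0$. Along it, define
\[
f^+(t):=P_t(i)-P_{t_0}(i-1),\qquad f^-(t):=N_t(i-1)-N_{t_0}(i).
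\]
Let $t_1$ be the first $t\ge t_0$ at which $\max_{[t_0,t]}f^++\max_{[t_0,t]}f^-\ge c_i$.

Put $\sigma(t)=\sum_{p\in I_i}b_t(p)$. By \eqref{eq:monotone}, $f^+\ge\sigma^+$ and $f^-\ge\sigma^-$. By the definition of swing, at most $\tau$ rounds in $(t_0,t_1]$ have $p_t\in I_i$.

The growth in the outside rounds of $(t_0,t]$ equals
\[
\big(P_t(i-1)-P_{t_0}(i-1)\big)+\big(N_t(i)-N_{t_0}(i)\big)\le f^+(t)+f^-(t).
\]
This is less than $1$ for $t<t_1$, and a single round has growth at most $1$. So the total growth in $(t_0,t_1]$ is at most $\tau+2$. By \eqref{eq:growth}, there can be only finitely many outside rounds in this period, and so $t_1$ is finite.

Set $\lambda:=\min(c_i,\max_{[t_0,t_1]}f^+)\in[0,c_i]$. Nature follows the hypothetical play and has two ways to end the visit, both available by time $t_1$:
\begin{itemize}
\item a \emph{right exit}, at the first $t\ge t_0$ with $f^+(t)\ge\lambda$;
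\item a \emph{left exit}, at the first $t\ge t_0$ with $f^-(t)\ge c_i-\lambda$.
\end{itemize}
The number $\lambda$ does not depend on which exit is taken. A visit to an integer $i\notin S$ takes no rounds and has $c_i=\lambda=0$.

\paragraph{The itinerary.} Apply Lemma~\ref{lem:walk} with $L=\lceil\log m\rceil$, $\eta=\delta/\sqrt L$ and $H=\lceil2/\delta^2\rceil$. Then $m\le n<2m$ and $\TV(\mu_i,\nu_i)\le\sqrt2\,\delta$.

Nature draws a fair sign $D$. Its itinerary is the time reversal of $Z$ if $D=-1$, and the time reversal of $n-Z$ if $D=+1$. The itinerary thus ends at $0$ or at $n$, respectively. Nature visits its sites in order and exits each visit in the direction of the next step. The final exit is in direction $D$. After that, nature plays $1$ forever if $D=+1$, and $0$ forever if $D=-1$.

Let $\lambda_i$ be the value of $\lambda$ at the last visit to $i$, and let $e_i$ be the time at which that visit ends. Suppose $D=+1$. The last visits then occur in increasing order of $i$, and all end with right exits. After the last visit to $i-1$, only sites $\ge i$ are visited. By \eqref{eq:monotone},
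\[
P_{e_i}(i)\ge P_{e_{i-1}}(i-1)+\lambda_i.
\]
Hence $\sum_pb(p)^+\ge\sum_i\lambda_i$ at the end of the itinerary, and further ones cannot reduce this sum. If $D=-1$, the same argument gives $N_{e_i}(i-1)\ge N_{e_{i+1}}(i)+c_i-\lambda_i$ for $i<n$, and $N_{e_n}(n-1)\ge c_n-\lambda_n$. So, provided the itinerary ends by round $T$,
\[
E_T\ge Y:=\ind{D=+1}\sum_i\lambda_i+\ind{D=-1}\sum_i(c_i-\lambda_i).
\]

The number $\lambda_i\in[0,c_i]$ is a fixed function of the itinerary up to its last arrival at $i$, and this function does not involve $D$. Read backwards, that part of the itinerary has law $\nu_i$ given $D=+1$, and law $\mu_i$ given $D=-1$. Therefore
\begin{equation}\label{eq:mean}
\E Y=\frac12\sum_i\big(c_i+\E_{\nu_i}\lambda_i-\E_{\mu_i}\lambda_i\big)\ge\frac{1-\sqrt2\,\delta}{2}\sum_ic_i.
\end{equation}

\paragraph{Counting rounds.} An itinerary with $\ell\ge1$ steps has at most $2\ell$ visits. By \eqref{eq:growth}, it takes at most
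\[
2\ell\Big(\tau+\frac{2(\tau+2)}{\rho}\Big)\le\frac{14\,\tau\ell}{\rho}
\]
rounds. Lemma~\ref{lem:walk}(i) gives $\E\ell\le12\,\delta^{-2}m^2\exp(-\delta\sqrt{\log m}/4)$. By Markov's inequality, the itinerary ends by round $T_0$ with probability at least $1-\delta$. Since $0\le Y\le\sum_ic_i$, \eqref{eq:mean} yields $\E E_T\ge(1/2-2\delta)\sum_ic_i$ for all $T\ge T_0$. Some outcome sequence does at least as well as this average. \qed

\subsection{Relationship to earlier lower bounds}\label{sec:previous}

\citet{JG26} show that every point forecaster has smooth calibration error at least $(9/155)\sqrt T$ on some sequence. This error is at most $E_T$ and is $2$-Lipschitz in the forecasts \citep{QZ24}. Applying the result to the midpoints of the sets $J_t$ gives $V_T([0,1])\ge(9/155)\sqrt T-T/m$. The maximum of this bound is about $m/1200$. Theorem~\ref{thm:lower} reaches $m/2$ by using the arithmetic of the biases within each bin.

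Several ideas in our proof have earlier sources. Protecting a bias by staying on one side of it, and freezing an error with constant outcomes, go back to \citet{QV21}. \citet{Dagan25} allowed cells to be revisited in the resulting sign preservation game. \citet{Chen26} showed that this game has eventual value $\lceil n/2\rceil$ on $n$ cells, and that reaching this value exactly takes order $n^2$ moves. Chen also evaluates two hidden modes of play by the overlap of their laws, as we do in \eqref{eq:mean}. \citet{Noarov26} multiplies geometric means of survival probabilities across scales, which parallels our use of the affinity. The refinement in Lemma~\ref{lem:walk} is of the kind used by \citet{HHH02} to construct self-repelling walks.

\section{The optimal rate for three or more outcomes}\label{sec:multi}

Now let $y_t\in[K]$ with $K\ge3$, and let forecasts lie in the probability simplex $\Delta\subset\mathbb{R}^K$. The set $J_t\subseteq\Delta$ must have $\ell_\infty$-diameter at most $w:=1/m$. Define
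\[
b_T(p)_k:=\sum_{t=1}^T\ind{p_t=p}\big(\ind{y_t=k}-p_k\big),\qquad
E_T:=\frac12\sum_p\|b_T(p)\|_1=\sum_{p}\sum_k b_T(p)_k^-.
\]
For $K=2$ these definitions give the earlier game. Let $V_T^K$ denote the value.

\begin{theorem}\label{thm:multi}
For every $K\ge3$ there is $c_K>0$ such that, for all $m\ge2$ and $T\ge1$,
\[
c_K\min\{T,m^{K-1}\}\le V_T^K\le\min\{T,(K-1)(2m+1)^{K-1}\}.
\]
A single forecaster, announcing $K$ points per round, achieves the upper bound for all $T$.
\end{theorem}

In particular, $\CE_T\ge c_K$ can be forced at $T=m^{K-1}$. For large $m$, a slack of $\epsilon$ therefore does not reduce the order $m^{K-1}/T$ of the best guarantee that holds at all times.

\subsection{Forecasting algorithm}

The upper bound is a fixed-point argument in the tradition of \citet{KF04} and \citet{FH21}. We use the lemma of \citet{KKM29}: if $C_1,\ldots,C_K\subseteq\Delta$ are closed, and every $x\in\Delta$ lies in $C_k$ for some $k$ with $x_k>0$, then the sets $C_k$ have a common point.

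\begin{proof}[Proof of the upper bound]
Use the grid $\Delta\cap(w/2)\mathbb{Z}^K$, which has at most $(2m+1)^{K-1}$ points. We maintain two invariants: $b_t(p)$ vanishes outside the support of $p$, and all its coordinates are at most $1$. The coordinates sum to zero, so we can label each grid point $p$ with some $k$ such that $p_k>0$ and $b_t(p)_k\le0$.

Let $C_k$ be the set of points of $\Delta$ within $\ell_\infty$-distance $w/2$ of a grid point labeled $k$. Rounding coordinates up or down takes any $x\in\Delta$ to a grid point within distance $w/2$ whose support is contained in that of $x$. So the lemma applies. It gives $K$ grid points, one with each label, at pairwise distances at most $w$.

Announce these points and select the one labeled $y_{t+1}$. The only coordinate of its bias that rises was nonpositive, and it rises by at most $1$. Both invariants are preserved, so each grid point contributes at most $K-1$ to $E_T$. The bound $E_T\le T$ holds for every forecaster.
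\end{proof}

\subsection{Nature's strategy}

Nature sweeps a target through the simplex, moving it in every round. The third outcome lets nature protect a bias locally, wherever the target goes later.

We start with two reductions. At any time, nature can choose the $k$ that minimizes $\sum_pb(p)_k^-$ and repeat it forever. No other coordinate rises, so at least $2/3$ of the current error remains. Also, nature can force $E_1\ge1-1/K-w\ge1/6$ by playing the least likely outcome under some point of $J_1$. By adjusting $c_K$, we may therefore assume $m\ge112K$.

\paragraph{Targets.} Put $d=K-1$. List the points of
\[
\big([1/(8K),1/(4K)]\cap7w\mathbb{Z}\big)^d
\]
in lexicographic order as $z_1,\ldots,z_n$. Then $n\ge(m/(112K))^d$. By the first reduction, it suffices to force an error proportional to $T$ when $T\le n$.

In round $t$, nature takes any $x\in J_t$. The \emph{default outcome} is the least $k\le d$ with $x_k<z_{t,k}$, or $K$ if there is none.

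\paragraph{Cells.} Partition $\Delta$ into cells according to the integer vector $(\lfloor mp_k\rfloor)_{k\in[K]}$. The distance between two cells is the $\ell_\infty$-distance between their integer vectors. We name each cell by a fixed point $c$ in it. The cells that meet $J_t$ are pairwise at distance at most $1$. Every point of a cell at distance at most $2$ from $c$ is within $3w$ of the point $c$.

The \emph{status} of $c$ in round $t$ consists of the least $k\le d$ with $|c_k-z_{t,k}|>3w$, together with the sign of $c_k-z_{t,k}$. If there is no such $k$, the status is \emph{critical}. At most one multiple of $7w$ is within $3w$ of each $c_k$. Each status therefore occupies an interval of rounds. The status changes at most $2d$ times, and it is critical in at most one round.

The status determines a \emph{spare outcome} $s_t(c)$. If $c_k>z_{t,k}$, it is $k$. If $c_k<z_{t,k}$, it is the least $j>k$ that maximizes $c_j$. If the status is critical, it is $K$.

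\begin{lemma}\label{lem:spare}
Let $a=1/(16K)$, and let $x\in\Delta$ satisfy $\|x-c\|_\infty\le3w$. If $c$ is not critical in round $t$, then $x_{s_t(c)}\ge a$, and the default outcome at $x$ is not $s_t(c)$. If $c$ is critical, then $x_1,x_2\ge a$.
\end{lemma}

\begin{proof}
Let $k$ be the index in the status. If $c_k>z_{t,k}+3w$, then $x_k>z_{t,k}\ge a$, so the default outcome is not $k$. If $c_k<z_{t,k}-3w$, then $x_k<z_{t,k}$, so the default outcome is at most $k$. In this case $\sum_{j\le k}c_j\le k(1/(4K)+3w)\le1/2$, and hence $x_{s_t(c)}\ge1/(2K)-3w\ge a$. If $c$ is critical, then $x_j\ge1/(8K)-6w\ge a$ for all $j\le d$, and $d\ge2$.
\end{proof}

\paragraph{Guards.} A cell $c$ has an \emph{alarm} between two consecutive rounds if the status of some cell at distance at most $1$ from $c$ changes between them. The schedule of alarms is deterministic, and each cell has at most $2d\cdot3^K$ of them. Simultaneous alarms are handled in a fixed order.

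At each alarm of $c$, nature draws $g$ uniformly and independently from $\{0,1,\ldots,K\}$. If $g=0$, nothing happens. Otherwise nature removes all guards within distance $2$ of $c$, and places at $c$ a \emph{guard against} $g$. There are no guards initially.

Guarded cells are always at distance at least $3$ from each other, so $J_t$ meets at most one. If $J_t$ meets a cell $c$ guarded against $g$, nature plays the least outcome outside $\{g,s_t(c)\}$. This is possible because $K\ge3$. Otherwise nature plays the default outcome.

\subsection{Analysis}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:multi}]
Fix a deterministic forecaster and a cell $c$. Let $e(c)$ be the contribution of the points of $c$ to $E_T$. The cells within distance $3$ of $c$ have at most $A:=2d\cdot21^K$ alarms in total. Call these alarms \emph{relevant}. They cut the rounds $1,\ldots,T$ into at most $A+1$ deterministic epochs. Let $u_j$ be the number of rounds in epoch $j$ with $p_t$ in $c$.

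Let $\hat c$ be the guarded cell within distance $1$ of $c$ if there is one; it is then unique. Otherwise let $\hat c=c$. Only a relevant alarm with a nonzero draw can change $\hat c$. Also, any change in the status of $\hat c$ causes an alarm of $c$. So $\hat c$ and its status are constant during epoch $j$.

We claim that there is an outcome $s$, determined by the end of epoch $j$, with two properties: $p_s\ge a$ throughout $c$, and $s$ is not played in any of the $u_j$ rounds.
\begin{itemize}
\item If $\hat c$ is not critical, take $s=s_t(\hat c)$. Whenever $p_t$ is in $c$, the set $J_t$ lies within $3w$ of $\hat c$, and the only guarded cell it can meet is $\hat c$. The guard rule avoids $s$ by definition, and the default rule avoids it by Lemma~\ref{lem:spare}.
\item If $\hat c$ is critical, the epoch is a single round. Take $s\in\{1,2\}$ different from the outcome of that round.
\end{itemize}
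In both cases Lemma~\ref{lem:spare} gives $p_s\ge a$. At the end of epoch $j$ we therefore have
\begin{equation}\label{eq:deficit}
-\sum_{p\in c}b(p)_s\ge a\,u_j-(u_1+\cdots+u_{j-1}).
\end{equation}

Let $F$ be the event that the next alarm of $c$, if there is one, draws $s$, and that all other later relevant alarms draw $0$. Given the history through epoch $j$, it has probability at least $\pi:=(K+1)^{-A}$.

On $F$, the outcome $s$ is never again played in a round with $p_t$ in $c$. Indeed, until the next alarm of $c$, neither $\hat c$ nor its status changes, so the first case above continues to apply. In the critical case there are no such intervening rounds. After that alarm, $c$ has a guard against $s$ that is never removed.

Thus, on $F$, the left side of \eqref{eq:deficit} never decreases, and at time $T$ it is at most $e(c)$. Put $U_j=\E(u_1+\cdots+u_j)$ and $W=\E e(c)/\pi$. Since $e(c)\ge0$ always, we obtain $W\ge a(U_j-U_{j-1})-U_{j-1}$. Equivalently,
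\[
U_j+W\le(1+1/a)(U_{j-1}+W).
\]
Starting from $U_0=0$, the expected number of rounds with $p_t$ in $c$ is at most $(1+16K)^{A+1}W$. Summing over all cells gives
\[
T\le(1+16K)^{A+1}(K+1)^A\,\E E_T.
\]
The factor depends only on $K$, and some outcome sequence attains at least the expectation.
\end{proof}

\section{Summary}\label{sec:summary}

For binary outcomes, intervals of width $1/m$ allow a cumulative calibration error of $(1/2+o(1))m$ and no less. The same constant is optimal in the $\epsilon$-calibration guarantee of \citet{GR22}. On the grid $\G$ with $m$ odd, a simple rounding rule is exactly minimax at all large horizons. With $K\ge3$ outcomes, the optimal cumulative error grows linearly until it reaches order $m^{K-1}$, and then stays bounded.

Four questions remain. (a) For unrestricted binary forecasts, our bounds leave an additive gap of order $\sqrt m$. (b) We have not determined the binary value at horizons much shorter than $m^2/\log m$. (c) The constant $c_K$ from our proof is very small, and the correct dependence on $K$ is open. (d) Our lower bounds let nature see $J_t$. We do not know whether hidden randomization can lower the constant $1/2$.

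\appendix

\section{Deferred proof of Lemma~\ref{lem:swing}}\label{app:swing}

(a) Let the fraction be $u/q$ in lowest terms. The partial sum after $t$ steps is congruent to $-tu/q$ modulo $1$. The sums for $t=0,\ldots,q-1$ are therefore $q$ distinct multiples of $1/q$. The largest and smallest differ by at least $1-1/q$.

(b) The bin lies between two consecutive fractions $u/q<u'/q'$ of the Farey sequence of order $Q$. Such neighbors satisfy $u'/q'-u/q=1/(qq')$ and $q+q'\ge Q+1$. Replacing $(p,y)$ by $(1-p,1-y)$ if necessary, we may assume $q\ge q'$. Then $q\ge(Q+1)/2$, and every forecast $p$ in the bin satisfies
\[
\kappa\le\frac{u'}{q'}-p\le\frac1{qq'}.
\]
The partial sum after $jq'$ steps is congruent modulo $1$ to
\[
v_j:=\sum_{s\le jq'}\Big(\frac{u'}{q'}-p_s\Big).
\]
We have $v_0=0$, and the increments of $v_j$ lie in $[q'\kappa,1/q]$. Hence $v_j\ge1$ for $j=\lceil1/(q'\kappa)\rceil$, which corresponds to at most $1/\kappa+Q$ steps. By then, the residues of the partial sums have met every open arc of $\mathbb{R}/\mathbb{Z}$ of length greater than $1/q$.

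If the partial sums lay in an interval of length less than $1-1/q$, their residues would miss such an arc. So the largest and smallest differ by at least $1-1/q\ge1-2/(Q+1)$. \qed

\end{document}
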